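# Defects of Symmetric Subresultants and the Inverse Problem for their Constant Terms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a complex polynomial of degree $d$ with $A(0)\neq0$. We ask how far a polynomial $B$ of degree at most $d$ is determined, modulo $A$, by the constant terms of the symmetric subresultants of $A$ and $B$. There are always $d!$ solutions, counted with multiplicity. We show that a run of vanishing constant terms caused by an $(\alpha,\beta)$-defective pair contributes an Eulerian number as a factor of the multiplicity, and we compute the total multiplicity of each pattern of defects.

When $d\ge3$ and $A$ has simple roots, we determine the Galois group of the problem, with no further assumption on $A$. It is an explicit subgroup of a wreath product, and it is $\mathfrak S_{d!}$ if the roots have no symmetry. We give applications to band Toeplitz matrices and to circulant matrices.

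## 1 Introduction

Let $A$ be a polynomial of degree $d$ in $\mathbb C[X]$ with $A(0)\ne0$, and let $B$ have degree at most $d$. Brunie and Saux Picart [1] attach to this pair its *symmetric subresultants* $S_1,\dots,S_d$, which extend the transforms of the Schur–Cohn algorithm. To count roots in the unit disk, or to find the signature of a Hermitian Toeplitz matrix, one needs only the constant terms $S_j(0)$.

Generically, $S_j$ has valuation $0$ and degree $d-j$. If this holds for $S_j$, while $S_{j+1}$ has valuation $\alpha$ and degree $d-j-\beta$, the pair $(S_j,S_{j+1})$ is called $(\alpha,\beta)$-*defective*. For $\alpha\geq 1$, the structure theorem of [1] shows that exactly $\alpha+\beta-1$ consecutive constant terms then vanish. So the constant terms reveal the sum $\alpha+\beta$, but not the way it is split.

In this article we fix $A$, prescribe all the constant terms, and look for $B$ modulo $A$. Bézout's theorem gives $d!$ solutions. Two questions remain.

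First, *which defects do the solutions have?* Let $E(\alpha,\beta)$ be the Eulerian number counting permutations of $\alpha+\beta-1$ letters with $\alpha-1$ ascents. We prove that, in any holomorphic family, an $(\alpha,\beta)$-defect with $\alpha\ge1$ contributes the factor $E(\alpha,\beta)$ to intersection multiplicities (Theorem 3). We deduce that, for every $A$ and every prescription, the defects of a random solution, drawn according to multiplicity, are independent and follow the Eulerian distribution (Theorem 4).

Second, *how are the solutions related to each other?* Suppose that $d\ge3$ and that $A$ has simple roots. Let $G$ be the group of maps $z\mapsto\lambda z^{\pm1}$ which permute these roots. The Galois group lies in the wreath product $G\wr\mathfrak S_{d!/|G|}$, and we determine it exactly (Theorem 5). For $d\ge5$, it is the kernel of the natural map from this wreath product to $G/[G,G]$.

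The description of the set on which consecutive Toeplitz minors vanish is classical: see Iohvidov [11] and, for the blocks of the Padé table, Gragg [8]. Our Lemma 1 is a version in families of their results and of the structure theorem of [1]. The Bézout argument for the number $d!$ follows Friedland's treatment of inverse eigenvalue problems [6].

The work closest to our first question is by Erman, Smith and Várilly-Alvarado [3]. Assuming a conjecture of Sturmfels, they find an Eulerian number as the degree of the ideal of constant terms of the first powers of a Laurent polynomial. Their toric computation uses only the bidegrees of the equations, and it would also give the multiplicity for a band matrix whose first minors vanish (Section 6.1). Our argument is local. It applies to a defect at any position and in any family, including the family with $A$ fixed, where there is no such bigrading.

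For the second question we use local monodromy, following Harris [10]. Galois groups smaller than the expected wreath product were found for sparse equations by Esterov and Lang [4, 5]. The permutohedron appears in Tomei's study of isospectral Jacobi matrices [12]. We know of no earlier treatment of the distribution of defects or of this Galois group.

Section 2 fixes the notation. Section 3 proves the multiplicity theorem, Section 4 counts the solutions, and Section 5 computes their Galois group. Section 6 contains the applications.

## 2 Definitions and Notations

We write $A=\sum_{i=0}^d a_iX^i$ and always assume $a_0a_d\neq0$.

Let $\mathcal O$ be the ring of holomorphic germs at the origin of $\mathbb C^n$, where $n=0$ is allowed. For a list $\mathbf f$ of $n$ germs, put $\mu(\mathbf f)=\dim_{\mathbb C}\mathcal O/(\mathbf f)$. We use two standard properties of this multiplicity when it is finite [9, Ch. 5].

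- It is additive: $\mu(gh,f_2,\dots,f_n)=\mu(g,f_2,\dots,f_n)+\mu(h,f_2,\dots,f_n)$.
- Under a small deformation of the equations, a solution of multiplicity $\mu$ splits into nearby solutions of total multiplicity $\mu$.

### 2.1 Symmetric subresultants and Toeplitz minors

For $1\le j\le d$, take the matrix whose rows are the coefficients of
$$A,\ XA,\ \dots,\ X^{j-1}A,\ B,\ XB,\ \dots,\ X^{j-1}B.$$
For $0\le\ell\le d-j$, the coefficient of $X^\ell$ in $S_j$ is the minor on the columns
$$X^0,\dots,X^{j-2},\quad X^{j-1+\ell},\quad X^d,\dots,X^{d+j-1}.$$
Thus $S_j$ depends only on the class of $B$ in $V=\mathbb C[X]_{\le d}/\mathbb CA$.

Let $t=\sum_{i\in\mathbb Z}t_iX^i$ be the expansion of $B/A$ at zero minus its expansion at infinity. The map $B\mapsto t$ identifies $V$ with the $d$-dimensional space of series satisfying $At=0$. Any $d$ consecutive $t_i$ are coordinates on this space. Put
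$$D_0=1,\qquad D_j=\det(t_{p-q})_{0\le p,q<j}.$$
By [1, Section 5.1], we have the following polynomial identity in $B$:
$$S_j(0)=(-a_0a_d)^jD_j.\tag{1}$$
We may therefore work with the $D_j$ in place of the constant terms.

### 2.2 Gaps and their types

For the moment, let $t$ be any doubly infinite series with coefficients in $\mathcal O$, and suppose that $D_j$ is a unit. There is a unique monic polynomial $P$ of degree $j$ such that $Pt$ has no terms in $X^0,\dots,X^{j-1}$. Write
$$Pt=\sum_{i\ge0}u_iX^{j+i}+\sum_{i\ge1}v_iX^{-i}.$$
A column operation gives $D_{j+1}=D_ju_0$. For $\alpha,\beta\ge1$, define the list
$$L_{\alpha,\beta}=(u_0,\dots,u_{\alpha-1},v_1,\dots,v_{\beta-1}).$$

**Lemma 1.** *Suppose that $D_j\neq0$ and $D_{j+1}=0$ at the origin. Then $P(0)$ is a unit and, modulo the ideal generated by $L_{\alpha,\beta}$,*
$$D_{j+r}\equiv0\quad(1\le r<\alpha+\beta),\qquad P(0)^\alpha D_{j+\alpha+\beta}\equiv\pm D_j\,u_\alpha^{\beta}\,v_\beta^{\alpha}.$$

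**Proof.** The minor $D_m$ is the determinant of the map $T_m$ which sends a polynomial $f$ of degree less than $m$ to the coefficients of $X^0,\dots,X^{m-1}$ in $ft$. At the origin $u_0=0$. If $P(0)$ vanished there too, $P/X$ would lie in the kernel of $T_j$. So $P(0)$ is a unit.

Modulo $L_{\alpha,\beta}$, the series $X^qPt$ has terms only in degrees $\le q-\beta$ and $\ge q+j+\alpha$. If $1\le r<\alpha+\beta$, take $q=\min(r,\beta)-1$. Then $T_{j+r}$ kills the monic polynomial $X^qP$, so $D_{j+r}\equiv0$.

Now apply $T_{j+\alpha+\beta}$ to the polynomials
$$P,\ XP,\ \dots,\ X^{\alpha+\beta-1}P,\qquad X^\alpha,\ \dots,\ X^{\alpha+j-1}.$$
Their determinant in the monomial basis is $\pm P(0)^\alpha$. The images of the first $\beta$ polynomials are supported on the last $\beta$ rows, where they form a triangular block with diagonal $u_\alpha$. The next $\alpha$ images are supported on the first $\alpha$ rows, where they form a triangular block with diagonal $v_\beta$. The complementary minor is $D_j$. $\square$

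Return to the series attached to $B/A$, with $j<d$. Write $PB=QA+R$ with $\deg R<d$. Then $R/A$ expands as $\sum u_iX^{j+i}$ at zero and as $-\sum v_iX^{-i}$ at infinity. In the minors defining $S_{j+1}$, replace the row $X^jB$ by $R$. Expanding along this row, then along the last column, gives
$$S_{j+1}=\pm a_d(a_0a_d)^jD_j\,X^{-j}R.\tag{2}$$
Hence, for $\alpha+\beta-1\le d-j$, the list $L_{\alpha,\beta}$ generates the same ideal as the $\alpha$ lowest and the $\beta-1$ highest of the $d-j$ coefficients of $S_{j+1}$.

**Definition 2.** A *gap* of a sequence $(c_1,\dots,c_d)$ is a maximal interval $\{j+1,\dots,j+k\}$, with $k\geq1$, on which it vanishes. The gap is *terminal* if $j+k=d$, and *inner* otherwise. The gaps of $(A,B)$ are those of $(D_1,\dots,D_d)$.

Consider such a gap of $(A,B)$. If $S_{j+1}=0$, then (2) and Lemma 1 show that the gap is terminal. Otherwise, $S_{j+1}$ has a valuation $\alpha\ge1$ and a degree $d-j-\beta\geq\alpha$. The first nonzero coefficients on each side of $Pt$ are then $u_\alpha$ and $v_\beta$. By Lemma 1, the gap is inner and $k=\alpha+\beta-1$.

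We call $(\alpha,\beta)$ the *type* of the inner gap. These are the integers attached to a defective pair in [1]. An inner gap of length $k$ has $k$ possible types.

### 2.3 The case of simple roots

Suppose that $A$ has a set $Z$ of $d$ distinct roots. Then $t_i=\sum_{z\in Z}w_zz^{-i}$, and the *weights* $w_z$ are coordinates on $V$. For distinct $a,b\in Z$ and for $I\subset Z$, put
$$\kappa_{ab}=2-\frac ab-\frac ba\neq0,\qquad \kappa_I=\prod_{\{a,b\}\subset I}\kappa_{ab},\qquad w_I=\prod_{z\in I}w_z.$$
The Cauchy–Binet formula gives
$$D_j=D_j^Z(w)=\sum_{I\subset Z,\ |I|=j}\kappa_Iw_I.\tag{3}$$
If $K$ and $Z'$ are disjoint subsets of $Z$, then
$$\sum_{I\subset Z',\ |I|=i}\kappa_{K\cup I}\,w_{K\cup I}=\kappa_Kw_K\,D_i^{Z'}(\tilde w),\qquad \tilde w_z=w_z\prod_{y\in K}\kappa_{yz}.\tag{4}$$

## 3 Multiplicity-Theorem for symmetric subresultants

The Eulerian numbers are determined by $E(1,1)=1$ and
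$$E(\alpha,\beta)=\beta\,E(\alpha-1,\beta)+\alpha\,E(\alpha,\beta-1),\tag{5}$$
where terms with a zero argument are omitted. Their sum over $\alpha+\beta=k+1$ is $k!$.

**Theorem 3.** *Let $A$ and $B$ have coefficients in $\mathcal O$, with $a_0a_d$ a unit. Suppose that $\{j+1,\dots,j+k\}$ is a gap at the origin, with $k\le n$. Let $\mathbf f$ be a list of $n-k$ germs such that*
$$m=\mu\big(S_{j+1}(0),\dots,S_{j+k}(0),\mathbf f\big)$$
*is finite.*

1. *If the gap is inner, of type $(\alpha,\beta)$, then $m=E(\alpha,\beta)\,\mu(L_{\alpha,\beta},\mathbf f)$.*
2. *If the gap is terminal, then $m=k!\,\mu(L,\mathbf f)$, where $L$ is the list of the $k$ coefficients of $S_{j+1}$.*

In particular, suppose that the $k$ missing coefficients of $S_{j+1}$ are local coordinates of the family. Then a generic small perturbation of the $k$ constant terms splits an inner gap of type $(\alpha,\beta)$ into exactly $E(\alpha,\beta)$ solutions.

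For example, take $j=0$ and $k=3$. Modulo $D_1=t_0$, we have
$$D_2=-t_1t_{-1},\qquad D_3=t_1^2t_{-2}+t_{-1}^2t_2.$$
In the space of $(t_{-2},t_{-1},t_1,t_2)$, these equations define three planes:

| Plane | Type | Multiplicity |
|---|---|---|
| $t_1=t_2=0$ | $(3,1)$ | $1$ |
| $t_1=t_{-1}=0$ | $(2,2)$ | $4$ |
| $t_{-1}=t_{-2}=0$ | $(1,3)$ | $1$ |

**Proof.**

**Preliminary work.** We show by induction on $r\le k$ that
$$\mu(D_{j+1},\dots,D_{j+r},\mathbf g)=\sum_{\alpha+\beta=r+1}E(\alpha,\beta)\,\mu(L_{\alpha,\beta},\mathbf g)\tag{6}$$
for every list $\mathbf g$ of $n-r$ germs for which the left side is finite. For $r=1$, this follows from $D_{j+1}=D_ju_0$.

To pass from $r$ to $r+1$, apply (6) with the list $(D_{j+r+1},\mathbf g)$. Let $\alpha+\beta=r+1$. By Lemma 1, the germ $D_{j+r+1}$ is congruent modulo $L_{\alpha,\beta}$ to a unit times $u_\alpha^\beta v_\beta^\alpha$. Additivity gives
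$$\mu(L_{\alpha,\beta},D_{j+r+1},\mathbf g)=\beta\,\mu(L_{\alpha+1,\beta},\mathbf g)+\alpha\,\mu(L_{\alpha,\beta+1},\mathbf g).$$
Collecting terms with (5) completes the induction. By (1), the number $m$ is given by (6) with $r=k$.

**Proof of 1.** Any other pair $(\alpha',\beta')$ of sum $k+1$ has $\alpha'>\alpha$ or $\beta'>\beta$. Its list then contains one of the units $u_\alpha$, $v_\beta$, so its term in (6) is zero.

**Proof of 2.** Here $k=d-j$. By (2), every list $L_{\alpha,\beta}$ occurring in (6) generates the same ideal as $L$. The coefficients add up to $k!$. $\square$

**Remark.** The coefficients of the Eulerian recurrence are thus the two exponents in Lemma 1. They can already be read from part 2 of the structure theorem of [1], by taking constant terms.

## 4 Reconstruction from the constant terms

Fix $A$ and $c\in\mathbb C^d$, and consider on $V$ the system
$$D_1=c_1,\quad\dots,\quad D_d=c_d.\tag{7}$$
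Let $k_1,\dots,k_r$ be the lengths of the gaps of $c$, and put
$$\nu=\frac{d!}{k_1!\cdots k_r!}.$$
A *pattern* is a choice of a type for each inner gap. Its *weight* $W$ is the product of the corresponding numbers $E(\alpha,\beta)$, multiplied by $k!$ if there is a terminal gap of length $k$. The weights of all the patterns add up to $k_1!\cdots k_r!$.

**Theorem 4.** *Let $A$ have degree $d$ with $A(0)\ne0$, and let $c\in\mathbb C^d$.*

1. *System (7) has exactly $d!$ solutions, counted with multiplicity.*
2. *For each pattern of weight $W$, the multiplicities of the solutions with this pattern are divisible by $W$, and their sum is $W\nu$.*
3. *If $A$ has simple roots and the nonzero entries of $c$ are generic, then each pattern has exactly $\nu$ solutions, all of multiplicity $W$.*

So every pattern always occurs. Its share of the $d!$ solutions is the product, over the inner gaps, of $E(\alpha,\beta)/(\alpha+\beta-1)!$.

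**Proof.**

**Proof of 1.** The function $D_j$ is a form of degree $j$ on $V$. If all the $D_j$ vanish, there is a terminal gap with $j=0$. Then $S_1=0$, and so $t=0$. Thus (7) has no solution at infinity, and Bézout's theorem applies.

**An upper bound.** Applying Theorem 3 to each gap in turn shows that $W$ divides the multiplicities.

Consider a gap $\{j+1,\dots,j+k\}$ with a chosen type $(\alpha,\beta)$. For a terminal gap, use $(\alpha,\beta)=(k,1)$. Where $D_j\ne0$, the condition $L_{\alpha,\beta}=0$ is equivalent to
$$\operatorname{rank}\,(t_{p-q})_{-\beta<p<j+\alpha,\ 0\le q\le j}\le j,$$
because a kernel vector must be proportional to $P$. The variety of $(j+k)\times(j+1)$ matrices of rank at most $j$ has degree $\binom{j+k}{k}$ [7, Ch. 14].

The solutions with a given pattern are cut out by these rank conditions and by the equations $D_j=c_j$ with $c_j\ne0$. Bézout's inequality bounds the number of points of a finite intersection by the product of the degrees [7, Ch. 8]. So the number of these solutions is at most
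$$\prod_{\text{gaps}}\binom{j+k}{k}\ \prod_{c_j\neq0}j=\nu.$$

**Proof of 3.** Let $j_1<\dots<j_s$ be the indices outside the gaps. Put $j_0=0$ and $n_i=j_i-j_{i-1}$. Choose disjoint subsets $Z_1,\dots,Z_s$ of $Z$ with $|Z_i|=n_i$. Set $w_z=\varepsilon^iy_z$ for $z\in Z_i$, and $w_z=0$ for the other roots. Then $D_j=0$ for $j>j_s$.

For $j\le j_s$, let $\varepsilon^{\lambda_j}$ be the lowest power of $\varepsilon$ occurring in (3). It does not depend on the choice of the subsets. Consider the following square polynomial system in $y$:
$$\varepsilon^{-\lambda_j}D_j=\begin{cases}1&\text{if } j\in\{j_1,\dots,j_s\},\\0&\text{for the other } j\le j_s.\end{cases}$$
By (4), at $\varepsilon=0$ it splits, after rescaling the unknowns, into the systems
$$D_1^{Z_i}=\dots=D_{n_i-1}^{Z_i}=0,\qquad D_{n_i}^{Z_i}=1.$$
If $n_i=1$, such a system has one solution. If $n_i\ge2$, each of the $n_i-1$ types defines a line, by the vanishing of $n_i-1$ consecutive coefficients of $t$. On this line, $D^{Z_i}_{n_i}=\pm t_\alpha^\beta t_{-\beta}^\alpha$ is a nonzero form of degree $n_i$. So there are exactly $n_i(n_i-1)$ solutions. In both cases, the last equation forces all the $y_z$ to be nonzero.

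These isolated solutions persist for small $\varepsilon\neq0$. Different choices of the $Z_i$ give different solutions, since the orders of magnitude of the weights differ. We have therefore found one vector $c$, with the required gaps, for which (7) has at least
$$\frac{d!}{(d-j_s)!\,\prod n_i!}\ \prod_i n_i\prod_{n_i\ge2}(n_i-1)=\nu\cdot(\text{number of patterns})$$
distinct solutions.

By the upper bound, each pattern has exactly $\nu$ of them. Their multiplicities are at least $W$, and the sum of $W\nu$ over all patterns is $d!$. So the multiplicities are exactly $W$.

The solutions persist for all nearby $c$ with the same gaps, and the same argument applies there. The conclusion is a constructible condition on $c$, so it holds generically.

**Proof of 2.** Vary $(A,c)$ slightly, keeping the gaps fixed. The nearby solutions into which a solution splits keep its pattern: $u_\alpha$ and $v_\beta$ stay nonzero, and $\alpha+\beta$ is fixed. By part 1, there are no other solutions. The total multiplicity of a pattern is therefore locally constant on the connected set of pairs $(A,c)$ with the given gaps. By part 3, its value is $W\nu$. $\square$

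## 5 Computation of the Galois group

In this section $d\ge3$, the polynomial $A$ has simple roots, and the letters $a,b,x,y,z$ denote roots. Let $M$ be the monodromy group of (7) as $c$ varies. It is also the Galois group of (7) over $\mathbb C(c_1,\dots,c_d)$ [10].

Let $\Gamma$ be the group of maps $z\mapsto\lambda z^{\pm1}$ with $\lambda\in\mathbb C^*$. The following facts are immediate.

- We have $\kappa_{ab}=\kappa_{a'b'}$ if and only if an element of $\Gamma$ maps $\{a,b\}$ to $\{a',b'\}$.
- For distinct $a,b,x$, we have $\kappa_{ax}=\kappa_{bx}$ if and only if $x^2=ab$.
- We have $\kappa_{ab}=4$ if and only if $b=-a$. We call such a pair *antipodal*.

Let $G$ be the stabiliser of $Z$ in $\Gamma$. It permutes the weights faithfully and preserves (3). So it acts freely on the generic solution set, with $N=d!/|G|$ orbits. The group $M$ commutes with this action. It therefore lies in $G\wr\mathfrak S_N$, which we view as the group of $N\times N$ monomial matrices with nonzero entries in $G$.

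Let $H\subset G$ be generated by the commutators and by the elements which act on $Z$ as a transposition. A nontrivial element of $\Gamma$ fixes at most two roots, so $H=[G,G]$ for $d\ge5$.

**Theorem 5.** *Let $A$ have degree $d\ge3$ and simple nonzero roots. Then $M$ consists of the elements of $G\wr\mathfrak S_N$ whose nonzero entries have their product in $H$.*

*In particular, $M=\mathfrak S_{d!}$ if $G$ is trivial. For $d\ge5$, there is no such $A$ for which (7) is solvable by radicals over $\mathbb C(c_1,\dots,c_d)$.*

The order of the factors does not matter, since $H\supset[G,G]$. The main difficulty is to exclude accidental coincidences between branch points. We do this by moving them to the boundary of a compactification, where two or three roots can be treated at a time.

### 5.1 A compactification

Let $\Pi$ be the permutohedral variety. It is the smooth projective toric compactification of the torus $(\mathbb C^*)^Z/\mathbb C^*$ which has, for each ordering $(z_1,\dots,z_d)$ of $Z$, a chart $\mathbb C^{d-1}$ with coordinates
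$$\xi_l=w_{z_{l+1}}/w_{z_l}.$$
The closures of the coordinate subspaces are the *faces* of $\Pi$. The closure of the $\xi_j$-axis is an *edge of level $j$*, written
$$(z_1,\dots,\{z_j,z_{j+1}\},\dots,z_d).$$
We call $\{z_j,z_{j+1}\}$ its *pair*. A face of dimension two is either a *square*, with two disjoint unordered pairs, or a *hexagon*, with one unordered triple.

In a chart, put $K_j=\{z_1,\dots,z_j\}$. By (3),
$$D_j=\kappa_{K_j}w_{K_j}F_j(\xi),$$
where $F_j$ is a polynomial, $F_j\equiv1\pmod{\xi_j}$, and $F_0=F_d=1$. For $1\le j<d$, define
$$\rho_j=\frac{D_{j-1}D_{j+1}}{D_j^2}=\theta_j\,\xi_j\,\frac{F_{j-1}F_{j+1}}{F_j^2},\qquad \theta_j=\frac{\kappa_{K_{j-1}}\kappa_{K_{j+1}}}{\kappa_{K_j}^2}.\tag{8}$$

Let $Y\subset\Pi$ be the complement of the closures of the hypersurfaces $D_j=0$ of the torus. In each chart, it is given by $F_1\cdots F_{d-1}\ne0$. We obtain a $G$-invariant morphism $\rho:Y\to\mathbb C^{d-1}$. For $c\in(\mathbb C^*)^d$, solving (7) amounts to prescribing $\rho$ and then fixing the scale by $D_1=c_1$. So $M$ is the monodromy group of $\rho$.

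**Lemma 6.** *The morphism $\rho$ is finite.*

**Proof.** Take a punctured arc in $Y$ on which $\rho$ is bounded, and a chart containing its limit in $\Pi$. Let $f_j\ge0$ be the order of $F_j$ along the arc. Suppose that $\max f_j>0$, and take the smallest $j$ attaining the maximum. Since $F_j\equiv1\pmod{\xi_j}$, the order of $\xi_j$ is zero. By (8), $\rho_j$ has order $f_{j-1}+f_{j+1}-2f_j<0$, a contradiction. So the limit lies in $Y$, and $\rho$ is proper.

On $Y$, we have $\rho_j=0$ if and only if $\xi_j=0$. Each irreducible component of a fibre is thus a complete variety contained in a single torus orbit. It is therefore a point. $\square$

We now restrict $\rho$ to faces. Suppose that $\xi_p=\xi_q=0$ with $p<q$, using the convention $\xi_0=\xi_d=0$. For $p\le j\le q$, only the subsets $I$ with $K_p\subset I\subset K_q$ contribute to $F_j$. By (4), the functions $\rho_{p+1},\dots,\rho_{q-1}$ become those attached to the smaller set $K_q\setminus K_p$, in the rescaled weights $\tilde w$. In particular, on an edge $e$ of level $j$ with pair $\{a,b\}$,
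$$\rho_j=\kappa_{ab}\frac{s}{(1+s)^2},\qquad s=\tilde w_b/\tilde w_a.\tag{9}$$
Denote by $p_e$ the point $s=1$. It is the only critical point of (9), and it is nondegenerate.

### 5.2 The critical locus

Let $\Sigma\subset Y$ be the critical hypersurface of $\rho$. Each $\rho_l$ is $\xi_l$ times a unit. Hence $\Sigma$ meets a face in the critical locus of the restriction of $\rho$ to that face.

Near $p_e$, we can use $s$ and the $\rho_l$ with $l\neq j$ as coordinates. By the Morse lemma with parameters, $\rho$ is a fold there:
$$\rho_j=\varphi_e\big((\rho_l)_{l\ne j}\big)+\sigma^2$$
for a new coordinate $\sigma$. So $\Sigma$ is smooth at $p_e$, and its germ maps isomorphically onto the hypersurface germ $\Delta_e=\{\rho_j=\varphi_e\}$.

**Lemma 7.** *Consider a hexagon with triple $\{a,b,x\}$. Its critical curve contains the line $\tilde w_a=\tilde w_b$ if and only if $x^2=ab$. This line then contains the two points $p_e$ with pair $\{a,b\}$, and no other. The same holds for the other two pairs. All the remaining points $p_e$ of the hexagon lie on one irreducible component of the critical curve.*

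**Proof.** We omit the tildes. Up to a nonzero constant, the Jacobian of $(D_1,D_2,D_3)$ for the triple is
$$J=\kappa_{ab}w_aw_b(w_a-w_b)+\kappa_{bx}w_bw_x(w_b-w_x)+\kappa_{xa}w_xw_a(w_x-w_a).$$
No coordinate divides $J$. Restricting to the coordinate lines shows that any two nonzero coefficients of a linear factor are opposite. So every linear factor is proportional to a difference of two coordinates. Moreover,
$$J|_{w_a=w_b}=(\kappa_{bx}-\kappa_{ax})\,w_aw_x(w_a-w_x).$$
The line $w_a=w_b$ meets the boundary of the hexagon only on the edges $(\{a,b\},x)$ and $(x,\{a,b\})$. Once the linear factors are removed from the cubic $J$, what remains is constant or irreducible. $\square$

**Lemma 8.** *Every irreducible component of $\Sigma$ contains a point $p_e$. It then contains $p_f$ for every edge $f$ having the same pair as $e$.*

**Proof.** In a chart, $\Sigma$ is defined by
$$\hat J=F_1\cdots F_{d-1}\,\det\left(\frac{\partial\log\rho_j}{\partial\log\xi_l}\right).$$
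By unimodular monomial changes of variables, this determinant equals $\det(\partial\log D_j/\partial\log w_{z_l})_{1\le j,l\le d}$. The $j$-th row of the latter has denominator $F_j$, so $\hat J$ is a polynomial. By (9), its restriction to an edge is $1-s$. Thus the closure of $\Sigma$ in $\Pi$ meets the edges only at the points $p_e$.

On a smooth projective toric variety, the invariant curves generate all curves up to numerical equivalence [2, Ch. 6]. A nonzero effective divisor is not numerically trivial, so it meets an edge. This proves the first assertion.

Two edges with the same pair are connected by moves of two kinds: exchanging two adjacent single roots, or exchanging the pair with an adjacent root. For the first kind, the two points $p_e$ are joined by the critical curve $s=1$ of a square. For the second, they are joined by an irreducible critical curve of a hexagon, by Lemma 7. Since $\Sigma$ is smooth at these points, they lie on the same component. $\square$

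### 5.3 Separation of the branch points

Write $e\sim e'$ if $\Delta_e=\Delta_{e'}$. Such edges have the same level, and their pairs have the same $\kappa$. Clearly $e\sim ge$ for $g\in G$. We call $e$ *rigid* if $e\sim e'$ implies $e'\in Ge$.

**Proposition 9.** *Every irreducible component of $\Sigma$ contains $p_e$ for some rigid edge $e$ of level 1.*

**Proof.**

**Preliminary work.** At the point $(p_e,p_{e'})$, the fibre product $\Sigma\times_{\mathbb C^{d-1}}\Sigma$ is locally isomorphic to $\Delta_e\cap\Delta_{e'}$. If $e\sim e'$, it is smooth there, of dimension $d-2$. The unique component through this point then contains every irreducible curve through it. This proves the following principle.

> **(T)** If $e\sim e'$, and an irreducible curve of the fibre product joins $(p_e,p_{e'})$ to $(p_f,p_{f'})$, then $f\sim f'$.

Suppose now that
$$e=(\{a,b\},z_3,\dots,z_d)\ \sim\ e'=(\{a',b'\},z_3',\dots,z_d').$$

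We first show that, for $l\ge3$, exchanging the positions $l$ and $l+1$ in both edges preserves the relation. Consider the curves $s=1$ in the two corresponding squares. By (9), they have affine coordinates $\eta$ and $\eta'$ in which $\rho_l$ equals $\kappa(1-\eta^2)/4$ and $\kappa'(1-\eta'^2)/4$ respectively, with $\kappa\kappa'\neq0$. The other $\rho_i$ are constant on these curves, and agree. So the fibre product contains the conic
$$\kappa(1-\eta^2)=\kappa'(1-\eta'^2).$$
The old edges correspond to $(1,1)$ and the new ones to $(-1,-1)$. If $\kappa\ne\kappa'$, the conic is irreducible. If $\kappa=\kappa'$, it contains the line $\eta=\eta'$. In both cases (T) applies.

Next, put $y=z_3$. We compute the slope $\partial\varphi_e/\partial\rho_2$ at the origin. At a fold, the image of $d\rho$ is the tangent space of $\Delta_e$. So we may use the curve $(w_a,w_b,w_y)=(1,1,\tau)$ in the hexagon, on which
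$$\rho_1=\frac{\kappa_{ab}}4+\frac{\kappa_{ay}+\kappa_{by}-\kappa_{ab}}4\,\tau+O(\tau^2),\qquad \rho_2=\frac{2\kappa_{ay}\kappa_{by}}{\kappa_{ab}}\,\tau+O(\tau^2).$$
The slope is
$$\frac{\kappa_{ab}(\kappa_{ay}+\kappa_{by}-\kappa_{ab})}{8\,\kappa_{ay}\kappa_{by}}=-\frac{\kappa_{ab}\,(a+b)\,y}{8\,(y-a)(y-b)}.$$
The left side is invariant under $\Gamma$. If $a+b\neq0$, the right side determines $y+ab/y$.

Any position $l\ge3$ can be brought to position 3 by the exchanges above. We have therefore proved:

> **(S)** If $e\sim e'$ as above, if $\{a,b\}$ is not antipodal, and if $g\in\Gamma$ maps $\{a,b\}$ to $\{a',b'\}$, then $g^{-1}z_l'\in\{z_l,\ ab/z_l\}$ for all $l\ge3$.

Now fix a component of $\Sigma$. By Lemma 8, it contains all the points $p_e$ with a certain pair $\{a,b\}$. We distinguish two cases.

**Case 1: some root $x\notin\{a,b\}$ satisfies $x^2\ne ab$.** Consider a hexagon $(\{a,b,x\},z_4,\dots,z_d)$. Its three values of $\kappa$ are not all equal, so its critical curve contains at most one line. Our component contains the remaining irreducible curve $C$.

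If there is no line, $C$ passes through the points of all three pairs, and at most one of these pairs is antipodal. If there is one line, $C$ passes through the points of two pairs with equal $\kappa$. These two pairs cannot both be antipodal, so neither is. After renaming the three roots, $C$ therefore joins $p_e$ to $p_f$, where
$$e=(\{a,b\},x,z_4,\dots,z_d),\qquad f=(\{a,x\},b,z_4,\dots,z_d),$$
and neither $\{a,b\}$ nor $\{a,x\}$ is antipodal.

Let $e\sim e'$, and choose $g$ as in (S). Composing $g$ with $z\mapsto ab/z$ if necessary, we may assume that $gx=z_3'$. Then $g$ identifies our hexagon with $(\{ga,gb,gx\},z_4',\dots,z_d')$, compatibly with $\rho$. Applying (T) to the graph of $g$ over $C$ gives
$$f\sim(\{ga,gx\},gb,z_4',\dots,z_d').$$
Now use (S) for both $e$ and $f$. For $l\ge4$, we get
$$g^{-1}z_l'\in\{z_l,\ ab/z_l\}\cap\{z_l,\ ax/z_l\}=\{z_l\},$$
because $b\ne x$. So $g\in G$ and $e'=ge$. Thus $e$ is rigid.

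**Case 2: every root $x\notin\{a,b\}$ satisfies $x^2=ab$.** We show that every edge of level 1 with pair $\{a,b\}$ is rigid. If the pair is not antipodal, this follows at once from (S). If it is antipodal, then $Z$ is a multiple of $\{1,-1,i\}$ or of $\{1,-1,i,-i\}$. There are then respectively one or four edges of level 1 with an antipodal pair, and they form a single $G$-orbit. $\square$

### 5.4 Proof of Theorem 5

The space $\mathbb C^{d-1}$ is simply connected. So $M$ is generated by the local monodromies around the components of $\rho(\Sigma)$, together with their conjugates in $M$. The group $M$ is transitive, since $Y$ is irreducible.

Let $e$ be a rigid edge of level 1. The fibre over $\rho(p_e)$ lies on the edges of level 1, so its critical points are among the $p_{e'}$. By Lemma 6 and rigidity, a small loop around a general point of $\Delta_e$ exchanges the two sheets of each fold $p_{ge}$, $g\in G$, and fixes all the other sheets. There are two possibilities.

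- The two sheets at $p_e$ lie in different $G$-orbits, numbered $i$ and $j$. The monodromy is then a matrix $r_{ij}(g)$. It has $g$ in position $(i,j)$, $g^{-1}$ in position $(j,i)$, and $1$ in the diagonal positions other than $i$ and $j$.
- The two sheets are exchanged by some $h\in G$. Then $h$ fixes $e$, so $h$ is the transposition of its pair. The monodromy is diagonal, with one entry conjugate to $h$ and the others equal to $1$.

By Proposition 9, the group $M$ is generated by elements of these two kinds.

Every transposition $h=(a\,b)$ in $G$ gives an element of the second kind. Indeed, $h$ must be the map $z\mapsto ab/z$, so Case 2 applies to any edge $e$ of level 1 with pair $\{a,b\}$. Moreover $h$ fixes $p_e$ and acts freely on the sheets.

Suppose that $N\ge3$. By transitivity, the pairs $\{i,j\}$ which occur among the generators form a connected graph. Choose orbit representatives along a spanning tree, so that the generators in the tree become $r_{ij}(1)$. Then $M\supset\mathfrak S_N$.

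Let $G_0=\{g\in G: r_{12}(g)\in M\}$. The identity
$$r_{23}(g')\,r_{12}(g)\,r_{23}(g')=r_{13}(gg')$$
shows that $G_0$ is a subgroup. Conjugating $r_{12}(1)$ by $\operatorname{diag}(h,1,\dots,1)$ gives $r_{12}(h)$, so $G_0$ also contains the entries of the diagonal generators. All the generators thus have their entries in $G_0$. Transitivity forces $G_0=G$.

Therefore $M$ contains $r_{12}(g)r_{12}(1)=\operatorname{diag}(g,g^{-1},1,\dots,1)$ for all $g\in G$, and likewise in any two positions. The commutator of $\operatorname{diag}(g,g^{-1},1,\dots)$ and $\operatorname{diag}(g',1,g'^{-1},\dots)$ is $\operatorname{diag}([g,g'],1,\dots,1)$. These elements, with $\mathfrak S_N$, generate the kernel of the product map
$$G\wr\mathfrak S_N\longrightarrow G/[G,G].$$
From the list of generators, the image of $M$ under this map is $H/[G,G]$. This proves the description of $M$ when $N\geq3$.

The maps $z\mapsto\lambda z$ in $G$ act freely on $Z$, so $|G|\le2d$ and $N\ge(d-1)!/2$. Hence $N<3$ only if $d=3$ and $G$ has an element of order 3. In that case $Z$ is a multiple of the set of cube roots of unity, $G=H=\mathfrak S_3$ and $N=1$. Transitivity then gives $M=G$.

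Finally, if $d\ge5$, the group $M$ maps onto $\mathfrak S_N$ with $N\ge12$, so it is not solvable. $\square$

## 6 Application to Toeplitz matrices

### 6.1 Band matrices

**Proposition 10.** *Let $\alpha,\beta\ge1$ and $k=\alpha+\beta-1$. For every $c\in\mathbb C^k$, there are exactly $E(\alpha,\beta)$ Laurent polynomials*
$$t=X^{-\beta}+t_{-\beta+1}X^{-\beta+1}+\dots+t_{\alpha-1}X^{\alpha-1}+X^\alpha,$$
*counted with multiplicity, whose Toeplitz minors satisfy $D_j=c_j$ for $1\le j\le k$.*

**Proof.** Lemma 1 and the proof of (6) hold for an arbitrary series $t$. We apply them with $j=0$. For $c=0$, the only solution is $X^{-\beta}+X^\alpha$, and its multiplicity is $E(\alpha,\beta)$. It remains to show that the map $(D_1,\dots,D_k)$ is proper.

Suppose that a sequence of $t$ tends to infinity while these minors stay bounded. Replace $t_i$ by $\lambda^it_i/r$, where $\lambda,r>0$ are chosen so that the largest modulus is $1$ both among the indices $i>0$ and among the indices $i<0$. This divides $D_j$ by $r^j$. Since $r\ge\max(\lambda^\alpha,\lambda^{-\beta})$, a bound on $r$ would bound all the original coefficients, $t_0=D_1$ being bounded already. So $r\to\infty$.

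A limit point $t^*$ then has $D_1=\dots=D_k=0$, and it has nonzero terms of both positive and negative degree. Furthermore,
$$(t^*_\alpha)^\beta(t^*_{-\beta})^\alpha=\lim r^{-\alpha-\beta}=0.$$
Its innermost nonzero terms therefore have degrees $\alpha'$ and $-\beta'$ with $\alpha'+\beta'\le k$. Lemma 1 gives $D_{\alpha'+\beta'}\ne0$, a contradiction. $\square$

### 6.2 Circulant matrices

For $A=X^d-1$, the space $V$ consists of the $d$-periodic sequences. The group $G$ is the dihedral group $\mathrm{Dih}_d$ of order $2d$. Theorems 4 and 5 give the following result.

**Proposition 11.** *There are exactly $d!$ complex circulant matrices of order $d$, counted with multiplicity, with prescribed leading principal minors. For $d\ge5$, the Galois group of this problem is the kernel of the product map from $\mathrm{Dih}_d\wr\mathfrak S_{(d-1)!/2}$ to the abelianisation of $\mathrm{Dih}_d$. It has index $2$ if $d$ is odd, and index $4$ if $d$ is even.*

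The case $d=4$ gives an independent check of Theorem 5. Here $N=3$ and $H$ has index 2 in $G$, so the predicted order is $8^3\cdot 3!/2=1536$. On the other hand, (3) gives
$$T^4-D_1T^3+\frac{D_2}2T^2-\frac{D_3}8T+\frac{D_4}{64}=\prod_{z\in\{1,i\}}\big(T^2-(w_z+w_{-z})T+2w_zw_{-z}\big).$$
The solutions thus generate the same field as the four roots $r_p$ of this quartic and the six square roots $\sqrt{r_p^2+r_q^2}$. These square roots are independent, so the degree is indeed $24\cdot2^6=1536$.

## 7 Conclusion

A run of vanishing constant terms does not determine the type of the defect which causes it. For a fixed $A$ with $A(0)\neq0$, all the types of an inner gap occur among the $d!$ solutions, in proportions given by the Eulerian numbers. When $d\ge3$ and the roots of $A$ are simple, the Galois group of the solutions depends only on the symmetries of these roots.

We have not determined the Galois group when $A$ has multiple roots. The weights of Section 2.3 are then no longer available, and another compactification would be needed.
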